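\documentclass[a4paper]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\xc}{\operatorname{xc}}
\newcommand{\sxc}{\operatorname{sxc}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}

\newcounter{claimcounter}
\newcommand{\claim}[1]{%
    \stepcounter{claimcounter}
    \medskip
    \noindent
    \textit{Claim \theclaimcounter: #1}
    \medskip
}

\title{Extension complexities of Cartesian powers of a polygon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\begin{abstract}
    Linear extension complexity is not additive under Cartesian products, which raises the question of how much a factor really costs.
    We show that the $k$-th power of \emph{every} $n$-gon with polynomially bounded integer vertices has extension complexity at most $(k+n)\,n^{o(1)}$, although a single factor can require $\Omega(\sqrt n)$ inequalities.
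    Hence no polynomial weakening of additivity holds.
    It also follows that high powers of an arbitrary planar convex body can be approximated within $\eps$ using $\eps^{-o(1)}$ inequalities per factor.
\end{abstract}

\section{Introduction}
Let $\xc(P)$ denote the \emph{linear extension complexity} of a polytope $P$, that is, the minimum number of facets of a polytope having $P$ as an affine image.
Describing the factors of a product separately gives $\xc(P\times Q)\le\xc(P)+\xc(Q)$, and in particular
\begin{equation}
    \label{eqTrivial}
    \xc(P^k)\le k\cdot\xc(P).
\end{equation}
Grande, Padrol, and Sanyal~\cite{GPS} conjectured that separate descriptions are always optimal, and proved this if one factor is a simplex.
Tiwary, Weltge, and Zenklusen~\cite{TWZ} proved it if one factor is a pyramid.
The conjecture was recently refuted by Shitov (see the account in~\cite{Liu}) and independently by Liu~\cite{Liu}, who showed that a fixed positive fraction of the inequalities can be saved.

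These counterexamples are built for the purpose and have high dimension.
They leave open whether~\eqref{eqTrivial} is roughly correct, say in the sense that $\xc(P^k)\ge c\,k\cdot\xc(P)^{c}$ for some constant $c>0$, and whether ordinary polytopes admit substantial savings.
We answer both questions by a bound that applies to all rational polygons.
The \emph{height} of a reduced fraction $p/q$ is $\max\{|p|,|q|\}$, and logarithms are binary.

\begin{thm}
    \label{thmMain}
    Let $P$ be a polygon with at most $n$ vertices, whose coordinates are rational numbers of height at most $2^b$, where $b\ge1$.
    Then for every $k\ge1$ we have
    \[
        \xc(P^k)\le(k+n)\cdot b^4\cdot2^{O(\sqrt{\log n})}.
    \]
\end{thm}

For comparison, \eqref{eqTrivial} gives $O(kn^{2/3})$ by a result of Shitov~\cite{Shitov}, and in the worst case it cannot give less than $\Omega(k\sqrt n)$.
Indeed, there are $n$-gons $P$ with vertices in $[n^2]\times[n^4]$ and $\xc(P)\ge\sqrt n/15$; see~\cite[Cor.~9]{AKW}, which builds on~\cite{FRT}.
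For these polygons and all $k\ge n$, Theorem~\ref{thmMain} yields
\[
    \frac{\xc(P^k)}{k}\le2^{O(\sqrt{\log\xc(P)})}=\xc(P)^{o(1)}.
\]
Thus the cost of a factor in a high power is not polynomially related to its extension complexity.

The theorem does not extend to dimension three.
If $Q$ is a pyramid over the same polygon $P$, then~\cite{TWZ} gives $\xc(Q^k)=k(\xc(P)+1)$ for all $k$.
So adding an apex, which costs one inequality for a single copy, raises the cost per copy from $n^{o(1)}$ to $\Omega(\sqrt n)$.

Ben-Tal and Nemirovski~\cite{BN} approximated the disk within $\eps$ using $O(\log(1/\eps))$ inequalities.
Nothing similar holds for general convex bodies in the unit square: the counting bound~\cite[Thm.~1]{AKW}, applied to approximations of polygons inscribed in a parabola, shows that $\eps^{-1/4+o(1)}$ inequalities can be necessary.
This obstruction disappears when the same body is used many times.

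\begin{thm}
    \label{thmApprox}
    Let $Z\subseteq[0,1]^m$ be a convex body and let $0<\eps\le1/2$.
    Suppose that $m=2$, or that $Z$ has a $C^2$ boundary with positive curvature.
    Then there is a polytope $P\supseteq Z$ within Hausdorff distance $\eps$ of $Z$ such that for every $k\ge1$ we have
    \[
        \xc(P^k)\le\bigl(k+\eps^{-(m-1)/2}\bigr)\cdot2^{O(\sqrt{\log(1/\eps)})}.
    \]
    The implied constant is absolute if $m=2$ and depends on $Z$ otherwise.
\end{thm}

For example, let $f$ be any convex $1$-Lipschitz function on $[0,1]$.
Then the constraints $y_j\ge f(x_j)$, $j\in[k]$, of a separable convex program can all be modeled within $\eps$ by $(k+\eps^{-1/2})\,\eps^{-o(1)}$ linear inequalities.

Counting vertices gives $\xc(P^k)\ge k\log n$ for every $n$-gon~\cite{Goemans}.
We do not know whether the factor $2^{O(\sqrt{\log n})}$ in Theorem~\ref{thmMain} can be made polylogarithmic, nor whether some dependence on $b$ is necessary.
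For the \emph{semidefinite extension complexity} $\sxc(P)$, the minimum order of a linear matrix inequality whose solution set has $P$ as an affine image, the cost per copy need not grow with $n$ at all.

\begin{thm}
    \label{thmSdp}
    If $P$ is a regular $n$-gon, then $2k+1\le\sxc(P^k)\le2k+n-2$.
\end{thm}

Since $\sxc(P)$ tends to infinity with $n$~\cite{GPT}, no unbounded function of $\sxc(P)$ is a lower bound on $\sxc(P^k)/k$.

Section~\ref{secPrel} collects the facts on nonnegative rank that we need.
The three theorems are proved in Sections~\ref{secMain}, \ref{secApprox}, and~\ref{secSdp}.

\section{Preliminaries}
\label{secPrel}
We write $[n]=\{1,\dotsc,n\}$.
The \emph{nonnegative rank} $r_+(S)$ of a nonnegative matrix $S$ is the least number of nonnegative vectors whose conic hull contains all rows of $S$.
A \emph{slack matrix} of a polytope $P$ has a row for each inequality in a description of $P$ and a column for each vertex; the entry $S(i,v)$ is the slack of inequality $i$ at vertex $v$.
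By Yannakakis' theorem~\cite{Yannakakis}, $\xc(P)=r_+(S)$ whenever $\dim P\ge1$.

For a nonnegative matrix $S$ with row set $I$ and column set $V$, let $S^{[k]}$ be the matrix with row set $[k]\times I$, column set $V^k$, and entries
\[
    S^{[k]}\bigl((j,i),(v_1,\dotsc,v_k)\bigr):=S(i,v_j).
\]
Put $r_k(S):=r_+(S^{[k]})$.
If $S$ is a slack matrix of $P$, then $S^{[k]}$ is a slack matrix of $P^k$, and so $\xc(P^k)=r_k(S)$.
The following rules are immediate from the definitions.
\begin{itemize}
    \item[(a)] We have $r_k(S)\le k\,r_+(S)$, and $r_+(S)$ is at most the number of distinct rows of $S$.
    \item[(b)] If $S$ is obtained by adding or by stacking nonnegative matrices $S'$ and $S''$, then $r_k(S)\le r_k(S')+r_k(S'')$.
    \item[(c)] The value $r_k$ does not increase if columns are deleted or repeated, or if the rows are replaced by any list of nonnegative combinations of rows.
\end{itemize}
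In contrast to the case $k=1$, we may not scale individual columns.

We also use bases of maximum volume, as in~\cite{FRT}.
Let $S$ have rank at most $d$ and let $J$ be a non-empty set of rows, regarded as vectors in $\R^V$.
Fix a row $o\in J$.
Among the differences $i-o$ with $i\in J$, choose a basis of their span that has maximum volume, and pad it with zero vectors to a list $e_1,\dotsc,e_d$.
We call $(o;e_1,\dotsc,e_d)$ a \emph{frame} of $J$.
Every $x$ in the affine hull of $J$ can be written as
\[
    x=o+\sum_{r=1}^d\lambda^J_r(x)\,e_r,
\]
where the $\lambda_r^J$ are affine functions, taken to be zero for the padding vectors.
Cramer's rule shows that $|\lambda^J_r(x)|\le1$ for all $x\in J$.
It also shows that these numbers have height $2^{O(b)}$ if $d$ is constant and the entries of $S$ have height at most $2^b$.

\section{Proof of Theorem~\ref{thmMain}}
\label{secMain}
The data describing $P$ will be shared by the $k$ factors through a hierarchy of tables, in which small groups of factors have small tables.
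Claims~1 and~2 construct this hierarchy for a single Boolean function.
The aim is the same as in Uhlig's mass production theorem for Boolean circuits~\cite{Uhlig}, although the construction is different.
Claim~3 uses the hierarchy to absorb errors of either sign.
Claims~4 and~5 split the slack matrix by orders of magnitude, so that each order pays for the errors made in the next one.

Fix $n\ge3$ and $k\ge1$, and put
\[
    L:=\lceil\sqrt{\log n}\,\rceil,\quad w:=2^L,\quad N:=2^{47}\,w\,32^L,\quad N_s:=Nw^s,\quad C:=2\cdot6^L.
\]
Then $N$ and $C$ are $2^{O(L)}$, and $n\le w^L\le4^Ln$.

\claim{For every $s\in[L]$ there are maps $\gamma_{s,1},\dotsc,\gamma_{s,32}\colon[N_s]\to[N_{s-1}]$ such that the matrix $M_s$ given by $(M_sq)(x):=\frac1{32}\sum_{a}q(\gamma_{s,a}(x))$ has the following property.
For all $p\in\R^{N_s}$ and all $T\subseteq[N_s]$ with $|T|\le32^Lw^{s-1}$, there is a vector $q\in\R^{N_{s-1}}$ with $\|q\|_\infty\le6\|p\|_\infty$ such that $M_sq-p$ is nonnegative and vanishes on $T$.}

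Put $t:=32^Lw^{s-1}$, so that $N_{s-1}=2^{47}wt$.
Choose all values $\gamma_{s,a}(x)$ independently and uniformly, and regard $(x,a)$ as an edge from $x$ to $\gamma_{s,a}(x)$.
If the edges leaving a set of size $m\le2t$ are exposed one by one, each of them hits a previously hit end with probability at most $32m/N_{s-1}$.
The probability that this happens at least $2m$ times for some set of size $m$ is at most
\[
    \Bigl(\frac{\mathrm e\,wN_{s-1}}{m}\Bigr)^m\,2^{32m}\,\Bigl(\frac{32m}{N_{s-1}}\Bigr)^{2m}\le\Bigl(\frac{\mathrm e}{16}\Bigr)^m.
\]
These bounds sum to less than one.
We can therefore fix the maps so that the edges leaving any set $X$ with $|X|\le2t$ have at least $30|X|$ distinct ends.

Let $y\in\R^{N_s}$ be nonnegative outside $T$.
We show that $\|y\|_1\le6\|M_s^\top y\|_1$, using the collision argument of Berinde et al.~\cite{BGIKS}.
Order $[N_s]$ by non-increasing $|y_x|$, order the edges accordingly, and let $X_0$ consist of the first $t$ elements.
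Call an edge \emph{repeated} if it has the same end as an earlier edge leaving $X_0$.

At most $4m$ repeated edges leave the first $m$ elements.
For $m\le t$ this is immediate.
For $m>t$, split the elements in positions $t+1,\dotsc,m$ into at most $m/t$ blocks $X$ of size at most $t$, and note that at most $4t$ repeated edges leave each set $X_0\cup X$.
Giving the edge $(x,a)$ the weight $|y_x|$ and summing by parts, we see that the repeated edges have total weight at most $4\|y\|_1$.

Let $\mu:=\sum_{x\in X_0}|y_x|$.
Every end of an edge leaving $X_0$ receives exactly one edge that is not repeated, and these edges have total weight at least $32\mu-4\|y\|_1$.
Hence $32\|M_s^\top y\|_1\ge32\mu-8\|y\|_1$.
Moreover, the rows of $M_s$ sum to one and $y$ has at most $t$ negative entries, so $\|M_s^\top y\|_1\ge\sum_xy_x\ge\|y\|_1-2\mu$.
Eliminating $\mu$ gives $\|y\|_1\le6\|M_s^\top y\|_1$.

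If no vector $q$ as in the claim existed, then some $y$ would strictly separate $p$ from the polyhedron
\[
    \{M_sq-z:\|q\|_\infty\le6\|p\|_\infty,\ z\ge0,\ z|_T=0\}.
\]
This $y$ would be nonnegative outside $T$ and satisfy $\langle y,p\rangle>6\|p\|_\infty\|M_s^\top y\|_1\ge\|p\|_\infty\|y\|_1$, which is impossible.
This proves the claim.

\medskip
Let $\Pi:=[32]^L$.
For $\pi=(a_1,\dotsc,a_L)\in\Pi$, let $g_\pi\colon[n]\to[N]$ be the restriction of $\gamma_{1,a_1}\circ\dotsb\circ\gamma_{L,a_L}$ to $[n]\subseteq[N_L]$.
For $\nu,\nu'\in[n]$, let $\Delta(\nu,\nu')$ be the fraction of all $\pi$ with $g_\pi(\nu)\ne g_\pi(\nu')$.
That is,
\begin{equation}
    \label{eqDelta}
    \Delta(\nu,\nu')=\frac1{|\Pi|}\sum_{\pi\in\Pi}\sum_{u\in[N]}\ind[g_\pi(\nu)=u]\cdot\ind[g_\pi(\nu')\ne u].
\end{equation}
In particular, $\Delta(\nu,\nu)=0$ and $r_+(\Delta)\le|\Pi|N=2^{O(L)}$.

\claim{For every $h\colon[n]\to\{0,1\}$, the matrix $Y(\nu,\nu'):=C\Delta(\nu,\nu')-|h(\nu)-h(\nu')|$ is nonnegative and satisfies $r_k(Y)\le(k+n)\,2^{O(L)}$.}

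Let $Y_h(\nu,\nu'):=C\Delta(\nu,\nu')+h(\nu')-h(\nu)$.
Row $\nu$ of $Y$ is a row of $Y_h$ if $h(\nu)=1$, and a row of $Y_{1-h}$ otherwise.
It thus suffices to prove the claim for $Y_h$.

For $s=0,\dotsc,L$, split $[k]$ into consecutive \emph{groups of level $s$}, each of size $w^s$ except possibly the last.
We regard groups of different levels as different objects.
Each group $G$ of level $s-1$ lies in a unique group $G^+$ of level $s$.

Fix a column $(\nu_1,\dotsc,\nu_k)$ of $Y_h^{[k]}$.
Working downwards, we assign a vector $q_G\in\R^{N_s}$ to each group $G$ of level $s$.
At level $L$ we take $q_G:=h$, extended by zeros.
For $G$ of level $s-1$, let $T_G\subseteq[N_s]$ consist of all images of the elements $\nu_j$, $j\in G$, under the maps $\gamma_{s+1,a_{s+1}}\circ\dotsb\circ\gamma_{L,a_L}$ (the identity if $s=L$).
Since $|T_G|\le32^Lw^{s-1}$, Claim~1 provides $q_G$ with $\|q_G\|_\infty\le6\|q_{G^+}\|_\infty$ such that
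\[
    z_G:=M_sq_G-q_{G^+}
\]
is nonnegative and vanishes on $T_G$.

Let $j\in[k]$, let $\{j\}=G_0\subseteq\dotsb\subseteq G_L$ be its groups, and write $q_j:=q_{G_0}$.
Then $\|q_j\|_\infty\le C/2$.
With $A_s:=M_L\dotsm M_{s+1}$ and $A_L$ the identity, a telescoping sum gives
\[
    A_0q_j-h=\sum_{s=1}^LA_sz_{G_{s-1}}.
\]
Row $\nu_j$ of $A_s$ is supported on $T_{G_{s-1}}$, and therefore $(A_0q_j)(\nu_j)=h(\nu_j)$.
Since $(A_0q_j)(\nu)$ is the average of $q_j(g_\pi(\nu))$ over $\pi\in\Pi$, we obtain
\begin{equation}
    \label{eqShared}
    Y_h(\nu,\nu_j)=\sum_{s=1}^L(A_sz_{G_{s-1}})(\nu)+\frac1{|\Pi|}\sum_{\pi\in\Pi}z'_{j,\pi}(g_\pi(\nu)),
\end{equation}
where
\[
    z'_{j,\pi}(u):=C\cdot\ind[u\ne g_\pi(\nu_j)]+q_j(g_\pi(\nu_j))-q_j(u)\ge0\qquad(u\in[N]).
\]
Each entry of each vector $z_G$ or $z'_{j,\pi}$ is a nonnegative function of the column.
Equation~\eqref{eqShared} writes row $(j,\nu)$ of $Y_h^{[k]}$ as a combination of these functions, with nonnegative coefficients that do not depend on the column.
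The number of functions is
\[
    \sum_{s=1}^L\Bigl\lceil\frac k{w^{s-1}}\Bigr\rceil N_s+k|\Pi|N\le LN(kw+w^L)+k|\Pi|N\le(k+n)\,2^{O(L)},
\]
which proves the claim.

\medskip
The next step adds a large multiple of a distance to a matrix in order to make its nonnegative rank small.
This idea appears, for the Hamming distance and functions with small circuits, in work of Hrube\v{s}~\cite{Hrubes}.

\claim{Let $U\subseteq[n]$ and let $X(\nu,v)=\sum_{r=1}^R\alpha_r(\nu)\varphi_r(v)$ for $\nu\in U$ and $v\in V$, where $\sum_r\|\varphi_r\|_\infty\le\omega$.
Suppose that for each $\nu$ the numbers $\alpha_r(\nu)$ are rationals in $[-1,1]$ with a common denominator at most $2^\beta$, where $\beta$ is a positive integer.
Suppose also that each column $v$ has a label $\nu_v\in[n]$ such that $X(\nu_v,v)\ge0$ whenever $\nu_v\in U$.
Then $X'(\nu,v):=X(\nu,v)+8\omega C\Delta(\nu,\nu_v)$ is nonnegative and satisfies $r_k(X')\le R\beta(k+n)\,2^{O(L)}$.}

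Setting $\alpha_r=0$ outside $U$, we may assume $U=[n]$.
Rounding the common denominator up to a power of two, we find $\theta_\nu\in(1/2,1]$ such that all $\theta_\nu\alpha_r(\nu)$ are integer multiples of $2^{-\beta}$.
Write
\[
    1+\theta_\nu\alpha_r(\nu)=\sum_{t=-1}^{\beta}2^{-t}h_{r,t}(\nu)\qquad\text{with }h_{r,t}(\nu)\in\{0,1\}.
\]
Abbreviate $\omega_r:=\|\varphi_r\|_\infty$, $\Delta:=\Delta(\nu,\nu_v)$, and $E_{r,t}:=h_{r,t}(\nu)-h_{r,t}(\nu_v)$.
Then
\begin{align*}
    \theta_\nu X'(\nu,v)=\theta_{\nu_v}X(\nu_v,v)
    &+\sum_{r,t}2^{-t}\bigl(\varphi_r(v)E_{r,t}+\omega_r|E_{r,t}|\bigr)\\
    &+\sum_{r,t}2^{-t}\omega_r\bigl(C\Delta-|E_{r,t}|\bigr)+c_\nu\Delta,
\end{align*}
where $c_\nu:=C(8\theta_\nu\omega-\sum_{r,t}2^{-t}\omega_r)$ is nonnegative because $\sum_t2^{-t}<4$.
The first term is nonnegative and has identical rows.
Each term of the first sum is nonnegative and has at most two distinct rows.
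Claim~2 applies to each term of the second sum, and~\eqref{eqDelta} to the last term.
The claim follows from rules (a)--(c).

\medskip
Now let $S$ be a nonnegative matrix of rank at most $d$ with at most $n$ rows.
We treat $d$ as a constant and put
\[
    \eta:=\frac1{4d},\qquad\rho:=48dC,\qquad K:=24d(2+\rho N)=2^{O(L)}.
\]
For $\delta>0$, call a set $J$ of rows \emph{$\delta$-flat} if
\[
    |S(i,v)-S(i',v)|\le\eta\,(S(i,v)+\delta)\qquad\text{for all }i,i'\in J\text{ and }v\in V.
\]
A \emph{$\delta$-partition} is a partition of the rows into $\delta$-flat classes, together with a coloring of the classes that has the following property: for every column $v$, the classes containing a row $i$ with $S(i,v)\le K\delta$ have pairwise different colors.

\claim{Suppose that every row of $S$ contains a zero, that the entries of $S$ are rationals of height at most $2^b$, and that for every $\delta>0$ there is a $\delta$-partition with at most $\chi$ colors.
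Then $r_k(S)\le b^2\chi^2(k+n)\,2^{O(L)}$.}

Put $\delta_s:=4d\,2^bK^{-s}$, and let $\ell=O(b)$ be the first index with $\delta_\ell<2^{-b}$.
For each $s=0,\dotsc,\ell$, fix a $\delta_s$-partition with at most $\chi$ colors.
We call its classes the classes of \emph{scale} $s$.
The set of all rows is $\delta_0$-flat, and we take it as the only class of scale $0$.
Fix a frame of every class.
Number the classes of each scale by distinct elements of $[n]$, so that $\Delta$ can be applied to them.

For a scale $s$, a color $c$ used at this scale, and a column $v$, define the \emph{guess} $\hat J_s(c,v)$ to be the class of color $c$ that contains a row $i$ with $S(i,v)\le K\delta_s$.
There is at most one such class; if there is none, take any class of color $c$.
Let $(\hat o;\hat e_1,\dotsc,\hat e_d)$ be the frame of the guess.
For a class $J$ of scale $s$ and color $c$, and for $x$ in the affine hull of $J$, define
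\begin{align*}
    \Phi_s(J,x,v)&:=
    \begin{cases}
        \hat o(v)+\sum_r\lambda_r^J(x)\,\hat e_r(v)&\text{if }\hat o(v)\le\delta_s,\\
        \delta_s/8&\text{otherwise,}
    \end{cases}\\
    F_s(J,x,v)&:=\Phi_s(J,x,v)+\rho\,\delta_s\,\Delta(J,\hat J_s(c,v)).
\end{align*}
Both are affine in $x$.
If the guess equals $J$, then $F_s=\Phi_s$, and this value is $x(v)$ in the first case and $\delta_s/8$ in the second.

We will need to bound the coefficients of these functions.
For fixed $s$ and $c$, \eqref{eqDelta} shows that both are linear combinations of the \emph{features}
\[
    1,\qquad\lambda^J_r(x)\quad(r\in[d]),\qquad\ind[g_\pi(J)=u]\quad(\pi\in\Pi,\ u\in[N]),
\]
with coefficients that depend only on $v$.
Call the sum of the maximum norms of the coefficients the \emph{weight} of such a combination.
If $\hat o(v)\le\delta_s$, flatness gives $|\hat e_r(v)|\le\delta_s/(2d)$.
Hence $\Phi_s$ has weight at most $\frac32\delta_s$, and for $s\ge1$ the weight of $F_s$ is at most
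\begin{equation}
    \label{eqWeight}
    \bigl(\tfrac32+\rho N\bigr)\delta_s\le\frac{\delta_{s-1}}{24d}.
\end{equation}

Let $S_s$ be the matrix with entries $S_s(i,v):=F_s(J,i,v)$, where $J$ is the class of scale $s$ containing row $i$.
Then $S_0=S$, and so
\begin{equation}
    \label{eqTelescope}
    S=S_\ell+\sum_{s=1}^{\ell}(S_{s-1}-S_s).
\end{equation}
Positive entries of $S$ exceed $\delta_\ell$.
Thus at scale $\ell$ the condition $\hat o(v)\le\delta_\ell$ forces $\hat o(v)=0$, and then by flatness all rows of the guess vanish at $v$.
Consequently $\Phi_\ell$ takes only the values $0$ and $\delta_\ell/8$, and depends only on $c$ and $v$.
It follows that $S_\ell$ is nonnegative and $r_k(S_\ell)\le k\chi\,2^{O(L)}$.

Now fix $s\in[\ell]$, a color $c$ of scale $s-1$, and a color $c'$ of scale $s$.
Consider the rows of $S_{s-1}-S_s$ whose classes have these two colors.
By~\eqref{eqTelescope} and rule~(b), it suffices to show that they form a nonnegative matrix for which $r_k$ is at most $b(k+n)\,2^{O(L)}$.

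A class $J$ of scale $s-1$ meets at most one class of scale $s$ and color $c'$.
Indeed, some row of $J$ vanishes in some column $v$, so by flatness all rows of $J$ are at most $\delta_{s-1}=K\delta_s$ in that column.
Let $U$ be the set of classes $J$ of scale $s-1$ and color $c$ that do meet such a class, and denote that class by $J'$.

For $J\in U$, choose a frame $(o;e_1,\dotsc,e_d)$ of $J\cap J'$, and call the $2d$ vectors $o\pm de_r$ its \emph{corners}.
Every row in $J\cap J'$ is a convex combination of the corners.
Since $J\cap J'$ is $\delta_s$-flat, each corner $z$ satisfies
\begin{equation}
    \label{eqCorner}
    z(v)\ge\tfrac14\bigl(3\,o(v)-\delta_s\bigr)\qquad\text{for all }v\in V.
\end{equation}
The numbers $\lambda_r^J(z)$ and $\lambda_r^{J'}(z)$ have absolute value at most $1+2d\le3d$ and height $2^{O(b)}$.
In particular, \eqref{eqWeight} gives
\begin{equation}
    \label{eqSmall}
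    |F_s(J',z,v)|\le\delta_{s-1}/8.
\end{equation}

Fix one of the $2d$ choices of $r$ and the sign, let $z_J$ be the corresponding corner for $J\in U$, and put
\[
    X(J,v):=\Phi_{s-1}(J,z_J,v)-F_s(J',z_J,v),\qquad\nu_v:=\hat J_{s-1}(c,v).
\]
We check that $X(J,v)\ge0$ if $J=\nu_v$.
In this situation $\Phi_{s-1}(J,z_J,v)$ equals $\delta_{s-1}/8$ or $z_J(v)$.
In the former case~\eqref{eqSmall} suffices.
In the latter there are three possibilities.
\begin{itemize}
    \item The guess $\hat J_s(c',v)$ is not $J'$.
    Then $o(v)>K\delta_s=\delta_{s-1}$, so $z_J(v)\ge\delta_{s-1}/2$ by~\eqref{eqCorner}, and again~\eqref{eqSmall} suffices.
    \item The guess is $J'$ and $\hat o(v)\le\delta_s$.
    Then $F_s(J',z_J,v)=z_J(v)$, so $X(J,v)=0$.
    \item The guess is $J'$ and $\hat o(v)>\delta_s$.
    Flatness of $J'$ gives $o(v)\ge\delta_s/2$, so $z_J(v)\ge\delta_s/8=F_s(J',z_J,v)$ by~\eqref{eqCorner}.
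\end{itemize}
The matrix $X$ is a combination of $2^{O(L)}$ features and has weight at most $2\delta_{s-1}$.
After dividing the features by $3d$, we can apply Claim~3 with $\omega=6d\,\delta_{s-1}$ and $\beta=O(b)$.
As $8\omega C=\rho\,\delta_{s-1}$, the resulting matrix is exactly
\[
    X'(J,v)=F_{s-1}(J,z_J,v)-F_s(J',z_J,v).
\]
It is nonnegative and satisfies $r_k(X')\le b(k+n)\,2^{O(L)}$.
Since $F_{s-1}$ and $F_s$ are affine in $x$, the rows of $S_{s-1}-S_s$ under consideration are convex combinations of rows of the $2d$ matrices $X'$.
Rules (b) and (c) now give the claim.

\medskip
It remains to find the partitions for the polygon $P$.
Put $f(\sigma):=\max\{\sigma x-y:(x,y)\in P\}$, and for a vertex $v=(x_v,y_v)$ let
\[
    \psi_v(\sigma):=f(\sigma)-\sigma x_v+y_v.
\]
The functions $\psi_v$ are convex and nonnegative, and any two of them differ by an affine function.
Let $\sigma_1<\sigma_2<\dotsb$ be the slopes of the lower edges of $P$.
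These edges contribute the rows $S(i,v):=\psi_v(\sigma_i)$ to a slack matrix of $P$.
The matrix $S$ has rank at most $d:=3$, its entries have height $2^{O(b)}$, and each of its rows contains a zero.

\claim{For every $\delta>0$, this matrix $S$ has a $\delta$-partition with $O(Kb)$ colors.}

Fix a vertex $v$.
By convexity, $W_v:=\{i:S(i,v)\le K\delta\}$ is an interval of indices.
We first split it into $O(Kb)$ intervals that are $\delta$-flat.
We may assume $|W_v|\ge2$, and we let $\sigma^-<\sigma^+$ be its extreme slopes.

On $[\sigma^-,\sigma^+]$, the convex function $\psi_v$ takes values in $[0,K\delta]$.
All differences of distinct slopes have absolute value between $2^{-O(b)}$ and $2^{O(b)}$.
Hence $W_v$ can be split into its two endpoints and $O(Kb)$ further intervals, on each of which $\psi_v(\sigma_i)$ varies by at most $\eta\delta/2$, while $\sigma_i-\sigma^-$ and $\sigma^+-\sigma_i$ each vary by a factor of at most $1+\eta/(2K)$.

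Let $u$ be any vertex.
The function $a:=\psi_u-\psi_v+K\delta$ is affine and nonnegative on $[\sigma^-,\sigma^+]$, so it is a nonnegative combination of $\sigma-\sigma^-$ and $\sigma^+-\sigma$.
Also $a\le\psi_u+K\delta$.
For $i,i'$ in one of our intervals, we conclude that
\[
    |S(i,u)-S(i',u)|\le\frac{\eta\delta}2+\frac{\eta}{2K}\,a(\sigma_i)\le\eta\,(S(i,u)+\delta).
\]
So these intervals are $\delta$-flat.

Now partition all rows into as few $\delta$-flat intervals as possible, and take these as the classes.
A $\delta$-flat interval cannot contain two consecutive classes, since they could be merged.
It therefore meets at most three classes.
Thus there is $\chi=O(Kb)$ such that each $W_v$ meets at most $\chi$ classes, and these are consecutive.
Coloring the classes cyclically with $\chi$ colors proves the claim.

\medskip
Claims~4 and~5 give $r_k(S)\le b^4(k+n)\,2^{O(L)}$.
By reflection, the same bound holds for the rows of the upper edges.
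There are at most two vertical edges, and they contribute at most $2k$ by rule~(a).
Stacking the three matrices completes the proof. \qed

\section{Proof of Theorem~\ref{thmApprox}}
\label{secApprox}
It suffices to treat sufficiently small $\eps$ and to achieve distance $O(\eps)$.

Let $m=2$.
By Dudley's theorem~\cite{Dudley}, some polygon with $O(\eps^{-1/2})$ vertices contains $Z$ and is within distance $\eps$ of it.
Replace each vertex by the four corners of a square containing it in the grid of mesh $1/\lceil1/\eps\rceil$, and let $P$ be the convex hull of these points.
Theorem~\ref{thmMain} applies with $n=O(\eps^{-1/2})$ and $b=O(\log(1/\eps))$.

Now let $Z$ have a $C^2$ boundary with positive curvature.
For a unit vector $u$, let $x(u)$ be the boundary point with outer normal $u$, and put $D(u,t):=\langle u,x(u)-x(t)\rangle$.
The map $x$ is continuously differentiable, and Blaschke's rolling theorem~\cite[Sec.~3.2]{Schneider} provides inner and outer tangent balls of fixed radii.
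Hence there is a constant $\kappa$ such that all unit vectors $u,t$ satisfy
\[
    \|x(u)-x(t)\|\le\kappa\|u-t\|,\qquad\kappa^{-1}\|u-t\|^2\le D(u,t)\le\kappa\|u-t\|^2.
\]
From $D(u',t)-D(u,t)=D(u',u)+\langle u'-u,x(u)-x(t)\rangle$ we obtain
\begin{equation}
    \label{eqSmooth}
    |D(u',t)-D(u,t)|\le\kappa\|u-u'\|\Bigl(\|u-u'\|+\sqrt{\kappa D(u,t)}\Bigr).
\end{equation}

Take a maximal set of unit vectors $u$ at pairwise distance at least $\sqrt\eps$.
It has $n=O(\eps^{-(m-1)/2})$ elements.
In each inequality $\langle u,y\rangle\le\langle u,x(u)\rangle$, round the data to multiples of $1/\lceil\eps^{-2}\rceil$, raising the right-hand side by $O(\eps^2)$ so that the inequality remains valid for $Z$.
Let $P$ be the resulting polyhedron.

A point of $P$ outside the interior of $Z$ has the form $x(t)+\tau t$ with $\|t\|=1$ and $\tau\ge0$.
The inequality of a vector $u$ with $\|u-t\|\le\sqrt\eps$ shows that $\tau=O(\eps)$.
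So $P$ is a polytope within distance $O(\eps)$ of $Z$, and every vertex $v$ is within distance $O(\eps)$ of some point $x(t_v)$.
After deleting redundant inequalities, we obtain a slack matrix $S$ of rank $d:=m+1$ with a zero in each row.
Its entries have height $\eps^{-O(1)}$ and satisfy
\[
    S(u,v)=D(u,t_v)+O(\eps).
\]

By~\eqref{eqSmooth}, there are constants $c,c'>0$ such that for $\delta\ge c'\eps$, every set of rows whose vectors $u$ have diameter at most $c\sqrt\delta$ is $\delta$-flat.
For such $\delta$, partition the rows by a grid of cubes of diameter $c\sqrt\delta$.
For $\delta<c'\eps$, use cubes of diameter $\sqrt\eps/2$; the classes are then singletons and hence $\delta$-flat.
In both cases, the rows with $S(u,v)\le K\delta$ satisfy $\|u-t_v\|=O(\sqrt{K\delta+\eps})$, which is $O(\sqrt K)$ times the side length of a cube.
Coloring the cubes periodically gives a $\delta$-partition with $O(K^{m/2})=2^{O(L)}$ colors.
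Claim~4 yields the theorem. \qed

\section{Proof of Theorem~\ref{thmSdp}}
\label{secSdp}
The lower bound is the general inequality $\sxc(Q)\ge\dim Q+1$ from~\cite{GRT}.
For the upper bound we use the semidefinite version of Yannakakis' theorem~\cite{GPT}: if a slack matrix of $Q$ has entries $\operatorname{tr}(A_iB_v)$ with positive semidefinite matrices $A_i,B_v$ of order $r$, then $\sxc(Q)\le r$.

Let $\alpha:=\pi/n$.
The regular $n$-gon has the slack matrix
\[
    S(i,v)=\sin(t\alpha)\sin((t-1)\alpha)\qquad(i,v\in[n]),
\]
where $t\in[n]$ is congruent to $i-v$ modulo $n$.
With cyclic indices, consider the quadratic form
\[
    W(z):=\sum_{a=1}^nz_a\bigl(2\cos(2\alpha)z_a-z_{a-1}-z_{a+1}\bigr)+4\sin^2(\alpha)\Bigl(\sum_{a=1}^nz_a\Bigr)^2.
\]
Its eigenvalues are $4(n-1)\sin^2\alpha$ and $2\cos(2\alpha)-2\cos(2l\alpha)$ for $l\in[n-1]$.
So $W$ is positive semidefinite, which is a form of the discrete Wirtinger inequality~\cite{FTT}, and $W(z)=\|Ez\|^2$ for a matrix $E$ with $n-2$ rows.

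Let $z$ have the entries $z_a=\sin(2(i-a)\alpha)$ on the cyclic interval $v+1,\dotsc,v+t$, and zeros elsewhere.
Only $a=v+1$ contributes to the first sum in $W(z)$, and its contribution is
\[
    \sin(2t\alpha)\sin(2(t-1)\alpha)=4S(i,v)\bigl(\cos\alpha-S(i,v)\bigr).
\]
Since $\sum_az_a=S(i,v)/\sin\alpha$, we get $W(z)=4\cos(\alpha)\,S(i,v)$.

Let $y_{i,v}\in\R^n$ have the entries $\sin(2(i-a)\alpha)$ for $a\le v$, and zeros elsewhere.
Then $z-(y_{i,i}-y_{i,v})$ equals $0$ or $y_{i,n}$, and $Ey_{i,n}=0$.
Moreover, $Ey_{i,v}=Y_vp_i$, where $p_i:=(\cos(2i\alpha),\sin(2i\alpha))^\top$ and the $(n-2)\times2$ matrix $Y_v$ depends only on $v$.
Hence
\[
    4\cos(\alpha)\,S(i,v)=\|Ey_{i,i}-Y_vp_i\|^2.
\]

For a column $(v_1,\dotsc,v_k)$ of $S^{[k]}$, let $B:=[\,I_{n-2}\mid-Y_{v_1}\mid\dotsb\mid-Y_{v_k}\,]$.
For a row $(j,i)$, let $\xi\in\R^{n-2}\times(\R^2)^k$ consist of $Ey_{i,i}$, followed by $p_i$ in the $j$-th block and zeros in all other blocks.
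Then $4\cos(\alpha)\,S(i,v_j)=\|B\xi\|^2=\operatorname{tr}(\xi\xi^\top B^\top B)$.
This is a positive semidefinite factorization of order $2k+n-2$. \qed

\end{document}
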